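# THE TIME STEP AND THE VARIANCE OF STRATIFIED SIMULATION OF COALESCENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

El Haddad et al. (2012) simulate Smoluchowski's equation with $N$ sorted particles and with points that are both stratified and Latin. They measure variance orders between 1.14 and 1.28. We ask what remains of this gain when the time step $h$ is refined as $N$ grows. We treat discrete masses, kernels bounded by a multiple of $i+j$, initial data with all moments, and observables of polynomial growth. When $h$ decreases at least like a power of $N$, we prove an asymptotic variance formula and a central limit theorem. The normalized variance has two plateaus, separated at $h\approx N^{-1}$, and a further decay begins at $h\approx N^{-1/3}$. For the constant kernel, the passage between the plateaus reproduces the measured orders 1.22 and 1.28. Under nondegeneracy conditions, no vanishing time step improves on the Monte Carlo order of the mean square error. Richardson extrapolation gives every order below $4/3$.

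## 1 INTRODUCTION

Drops in a spray, like particles in an aerosol, grow by merging with one another. When masses are integers, the concentration $c(i,t)$ of clusters of mass $i$ is commonly described by Smoluchowski's equation
$$\frac{\partial c}{\partial t}(i,t)=\frac12\sum_{j<i}K(i-j,j)c(i-j,t)c(j,t)-\sum_{j\ge1}K(i,j)c(i,t)c(j,t).\tag{1}$$
The Monte Carlo (MC) scheme of Babovsky (1999) represents the mass density by $N$ particles. During a time step $h$, each particle draws a partner and adds the partner's mass to its own, with a probability proportional to $h$. For continuous-time particle systems with independent inputs, the fluctuations have size $N^{-1/2}$; see the central limit theorems of Deaconu, Fournier, and Tanré (2003) and Kolokoltsov (2010).

Lécot and Wagner (2004) sorted the particles and used quasi-random inputs. El Haddad et al. (2012) used instead $N=n^3$ random points that form a Latin hypercube sample and have one point in each cube of side $1/n$. Related designs are due to Tang (1993). With $h=1/4000$, they observed variances proportional to $N^{-\beta}$, where $1.14\le\beta\le1.28$. They left variance estimates for the scheme as future work, and we know of none since.

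Bounds are available for sorted simulation of Markov chains, under regularity conditions. L'Ecuyer, Lécot, and Tuffin (2008) proved a variance bound $O(N^{-3/2})$ for scalar chains. El Haddad et al. (2020) obtained that order with two-dimensional stratified Latin points. Gerber and Chopin (2015) proved $o(N^{-1})$ in higher dimension. Du et al. (2026) proved $O(N^{-4/3})$ for a fixed number of scalar Metropolis–Hastings steps, which also involve a partner-like proposal followed by an acceptance test. These are upper bounds for a given chain. To solve (1), the chain must change with $N$, because $h$ must tend to zero. Puchhammer, Ben Abdellah, and L'Ecuyer (2021) observed, for reaction networks, that shorter steps can reduce the gain.

We therefore ask how the error of the scheme of El Haddad et al. (2012) depends jointly on $N$ and $h$. Suppose that $K(i,j)=O(i+j)$, that the initial data have all moments, that the observable grows polynomially, and that $h\le n^{-\gamma}$ for some $\gamma>0$. We obtain the following regimes, with explicit functions $\sigma^2$ and $A$.

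| Time step | Variance |
|---|---|
| $h\ll N^{-1}$ | $(\sigma^2(0)+o(1))/N$, as for crude MC |
| $Nh\to\mu\in(0,\infty)$ | $(\sigma^2(\mu)+o(1))/N$ |
| $N^{-1}\ll h\ll N^{-1/3}$ | $(\sigma^2(\infty)+o(1))/N$ |
| $h\gtrsim N^{-1/3}$ | $(A(nh)+o(1))/(N^{4/3}h)$, with $A$ almost periodic |

For fixed $h$ we prove the bound $O(N^{-4/3+\delta})$ for every $\delta>0$, so the measured values of $\beta$ are not asymptotic orders. In the first three regimes, the same limit law is obtained without sorting, by stratifying only the acceptance variable.

Section 2 analyzes the quadrature performed during one step. Section 3 follows its error through the nonlinear dynamics, discusses the choice of $h$, and compares the formulas with the published experiments. Section 4 concludes.

## 2 STRATIFIED INTEGRATION OVER THIN BOXES

A *Latin sample* of size $M$ is a family $W_c=(\pi(c)-1+u_c)/M$, where $\pi$ is a uniform random bijection onto $\{1,\dots,M\}$ and the $u_c$ are uniform on $[0,1)$, all independent.

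Let $n\ge2$ and $N=n^3$. For $\ell\in\{1,\dots,n\}^3$, let $\ell^{(k)}$ denote $\ell$ with its $k$th entry removed. The points of El Haddad et al. (2012) have coordinates
$$V_{\ell,k}=\frac{\ell_k-1+W_{\ell,k}}{n},\qquad W_{\ell,k}=\frac{\pi_k(\ell^{(k)})-1+u_{\ell,k}}{n^2},\qquad k=1,2,3.\tag{2}$$
The uniform bijections $\pi_k:\{1,\dots,n\}^2\to\{1,\dots,n^2\}$ and the uniform variables $u_{\ell,k}$ are independent. Each $V_\ell$ is uniform in its cube. Hence, for a box $B$ of volume $|B|$, the variable
$$\Delta(B):=\#\{\ell:V_\ell\in B\}-N|B|$$
has mean zero.

We use negative association (NA), which Gerber, Chopin, and Whiteley (2019) applied to resampling schemes. The following facts are due to Joag-Dev and Proschan (1983). Independent variables are NA, and so are the values of a uniform permutation. A union of independent NA families is NA. Functions of disjoint subfamilies of an NA family are NA if they are all nondecreasing or all nonincreasing. In particular, a Latin sample is NA.

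By Shao (2000), centered NA variables satisfy Rosenthal's inequality. Thus, if $S$ is a centered sum of NA indicators whose variances add up to at most $v$, then
$$ES^2\le v,\qquad E|S|^q\le C_q(v^{q/2}+v)\quad(q\ge2).\tag{3}$$

**Proposition 1** *Let $B=\prod_{k=1}^3[\alpha_k,\beta_k)\subset[0,1)^3$, where every $n\alpha_k$ is an integer. Then $\Delta(B)$ satisfies (3) with $v=\min(N|B|,3n^2)$.*

*Proof.* Fix $k$. The indicator of $V_{\ell,k}\in[\alpha_k,\beta_k)$ is deterministic unless $\ell_k=\lfloor n\beta_k\rfloor+1$. For the indices with this value of $\ell_k$, the variables $W_{\ell,k}$ form a Latin sample, and the indicators are nonincreasing functions of them. So the indicators for coordinate $k$ are NA.

The three coordinates are independent, and therefore the products $1_B(V_\ell)$ are NA. At most $3n^2$ of them are random, and their means add up to $N|B|$. ∎

Put $\chi(x):=\min(\max(x,0),1)$ and, for $x,y\ge0$,
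$$\rho(x,y):=\sum_{m\ge1}\chi(x-m+1)\chi(y-m+1).$$
This equals $\min(x,y)$ when $\lfloor x\rfloor\ne\lfloor y\rfloor$. Otherwise it equals $\lfloor x\rfloor+\{x\}\{y\}$, where braces denote fractional parts. Consequently
$$0\le\rho(x,y)\le\min(x,y,xy),\qquad \min(x,y)-\rho(x,y)\le\tfrac14.\tag{4}$$
For $\theta,\theta'\in[0,1]$, define
$$\Gamma_M(\theta,\theta'):=M^{-1}\rho(M\theta,M\theta')-\theta\theta',\qquad \Gamma_\infty(\theta,\theta'):=\min(\theta,\theta')-\theta\theta'.$$
Both are bounded in absolute value by $\min(\theta,\theta')$.

The next statement is a form of the variance formula of Hoeffding (1951) for permutation sums.

**Proposition 2** *Let $(W_c)$ be a Latin sample of size $M\ge2$. For $c\ne c'$,*
$$\operatorname{Cov}(1_{W_c<\theta},1_{W_{c'}<\theta'})=-\frac{\Gamma_M(\theta,\theta')}{M-1}.\tag{5}$$
*Given $M$ pairs $(D_c,\theta_c)\in\mathbb R\times[0,1]$, let $(D,\theta)$ and $(D',\theta')$ be independent uniform draws from them. Then*
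$$\Big|\operatorname{Var}\sum_cD_c1_{W_c<\theta_c}-M\,E\big[D^2\theta(1-\theta)-DD'\Gamma_M(\theta,\theta')\big]\Big|\le4\max_cD_c^2\,\max_c\theta_c .$$

*Proof.* Summing over ordered pairs of distinct strata, we find that the two events in (5) have joint probability
$$\frac{M^2\theta\theta'-\rho(M\theta,M\theta')}{M(M-1)}.$$
This gives (5). The difference to be estimated is then
$$\frac{M}{M-1}\,E\big[D^2\Gamma_M(\theta,\theta)-DD'\Gamma_M(\theta,\theta')\big],$$
and the bound follows. ∎

We turn to the integrand of one coagulation step. Let $x$ be a probability on $\{1,\dots,R\}$, with distribution function $F$. Let $|D(i,j)|\le D_*$ and $0\le z(i,j)\le z_*\le1$. Set
$$B_{ij}:=[F(i-1),F(i))\times[F(j-1),F(j))\times[0,z(i,j)),\qquad S:=\sum_{i,j\le R}D(i,j)\Delta(B_{ij}).$$
The symbol $E_x$ denotes expectation over four independent indices $i,j,i',j'$ with law $x$. Unprimed functions are evaluated at $(i,j)$, and primed ones at $(i',j')$.

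**Proposition 3** *Let $v=\min(Nz_*,n^2)$ and $\theta=\{nz\}$. For $q\ge2$,*
$$E|S|^q\le C_q(R^2D_*)^q(v^{q/2}+v).\tag{6}$$
*Moreover, with an absolute constant $C$,*
$$\Big|ES^2-n^2E_x\big[D^2\theta(1-\theta)-DD'\Gamma_{n^2}(\theta,\theta')\big]\Big|\le CR^4D_*^2\,v\,(z_*+1/n)^{1/2}.\tag{7}$$

*Proof.* Each $\Delta(B_{ij})$ is a signed sum of four terms $\Delta(B)$, where $B$ is anchored at the origin and has height at most $z_*$. Proposition 1 and Minkowski's inequality give (6).

Let $\bar F:=\lfloor nF\rfloor/n$, and define $\bar x$, $\bar B_{ij}$ and $\bar S$ from $\bar F$. For $\bar\alpha\le\alpha$ and $\bar\beta\le\beta$, the set $[0,\alpha)\times[0,\beta)$ is the disjoint union of
$$[0,\bar\alpha)\times[0,\bar\beta),\qquad[\bar\alpha,\alpha)\times[0,\beta),\qquad[0,\bar\alpha)\times[\bar\beta,\beta).$$
Thus $\Delta(B_{ij})-\Delta(\bar B_{ij})$ is a signed sum of eight terms covered by Proposition 1, for boxes of volume at most $z_*/n$. Hence
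$$E(S-\bar S)^2\le64R^4D_*^2\,n^2z_*=64R^4D_*^2\,v\max(z_*,1/n).$$
Both $S$ and $\bar S$ satisfy (6). By the Cauchy–Schwarz inequality, $|ES^2-E\bar S^2|$ is bounded by the right-hand side of (7).

Consider a column $c=(\ell_1,\ell_2)$ of $n$ cubes. Its base lies in the base of exactly one $\bar B_{ij}$, and a proportion $\bar x(i)\bar x(j)$ of the columns have this type $(i,j)$. The number of points of the column below height $z=z(i,j)$ is
$$\lfloor nz\rfloor+1_{W_c<\{nz\}},$$
where $W_c:=W_{\ell,3}$ with $\ell_3=\min(\lfloor nz\rfloor+1,n)$.

The $W_c$ form a Latin sample of size $n^2$, and $\theta\le v/n^2$. Proposition 2 therefore gives the expression in (7) for $E\bar S^2$, with $\bar x$ in place of $x$ and with an error at most $4D_*^2v/n^2$. Finally, $\sum_i|x(i)-\bar x(i)|\le R/n$, so replacing $\bar x$ by $x$ costs at most $CD_*^2vR/n$. ∎

## 3 SIMULATION OF COAGULATION WITH A SMALL TIME STEP

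The mass density $f_t(i):=ic(i,t)/C_1$, where $C_1:=\sum_iic(i,0)$, solves $\dot f_t=Q(f_t,f_t)$. Here, with $\langle x,\psi\rangle:=\sum_ix(i)\psi(i)$,
$$\langle Q(x,y),\psi\rangle:=\sum_{i,j}a(i,j)x(i)y(j)\big(\psi(i+j)-\psi(i)\big),\qquad a(i,j):=\frac{C_1K(i,j)}{j}.$$
We fix $T>0$ and estimate $I:=\langle f_T,\varphi\rangle$. The following assumptions hold throughout this section.

* $K$ is symmetric and nonnegative, and $C_1K(i,j)\le\kappa(i+j)$.
* The probability $f_0$ has finite moments of all orders.
* The function $\varphi$ has at most polynomial growth.

For integers $r\ge0$, put $\|x\|_r:=\sum_ii^r|x(i)|$ and $|\psi|_r:=\sup_ii^{-r}|\psi(i)|$. Let $\mathcal S$ be the space of sequences for which every $\|x\|_r$ is finite. Under these assumptions, the classical theory gives a unique mass-conserving solution, and it is bounded in $\mathcal S$ on $[0,T]$ (Ball and Carr 1990; Norris 1999).

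Constants $C$ and $c$ may depend on the data and on the exponents in use. They do not depend on $n$ or $h$.

*The scheme:* Let $P\ge1$ be an integer, $h=T/P$ and $t_p=ph$. The initial masses $j^0_k$ are the quantiles of $f_0$ at the levels $(k-\frac12)/N$. For monodisperse data they all equal 1.

At each step, sort the masses and draw a new independent sample (2). Put $k(u):=\lfloor Nu\rfloor+1$. For every $\ell$, with $k=k(V_{\ell,1})$ and $k'=k(V_{\ell,2})$, set
$$j_k^{p+1}=j_k^p+j_{k'}^p\,1\{V_{\ell,3}<h\,a(j_k^p,j_{k'}^p)\}.$$
Each $k$ occurs exactly once. The acceptance probability is $ha_h$, where $a_h:=\min(a,1/h)$. Let $f^p$ be the empirical distribution of the masses. The estimator is $Y:=\langle f^P,\varphi\rangle$.

*Time discretization:* Define $Q_h$ like $Q$, with $a_h$ in place of $a$. The Euler approximation is
$$g^0=f_0,\qquad g^{p+1}=g^p+hQ_h(g^p,g^p),\qquad I_h:=\langle g^P,\varphi\rangle.$$
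The assumption on $K$ gives
$$a(i,j)\le2\kappa i,\qquad a(i,j)\big((i+j)^r-i^r\big)\le\kappa r(i+j)^r.$$
The first inequality and the bound $a-a_h\le a(ha)^k$ imply
$$\|Q(x,y)\|_r+\|Q_h(x,y)\|_r\le C\|x\|_{r+1}\|y\|_r,\qquad \|(Q-Q_h)(x,y)\|_r\le Ch^k\|x\|_{r+k+1}\|y\|_r.\tag{8}$$
In particular, $t\mapsto f_t$ is smooth in $\mathcal S$. If $y$ is a probability, then $x\mapsto x+hQ_h(x,y)$ is a Markov transition. With the second inequality, this gives
$$\|x+hQ_h(x,y)\|_0\le\|x\|_0,\qquad \|x+hQ_h(x,y)\|_r\le(1+Ch)\|x\|_r+Ch\|x\|_0\|y\|_r.\tag{9}$$
Hence the $g^p$ are probabilities and $\|g^p\|_r\le C$.

As in Kolokoltsov (2010), fluctuations are transported by the linearized equation. Put
$$L_tx:=Q(x,f_t)+Q(f_t,x),\qquad L^px:=Q_h(x,g^p)+Q_h(g^p,x).$$
By (8) and (9),
$$\|x+hL^px\|_r\le(1+Ch)\|x\|_r.\tag{10}$$

The equation $\dot x=L_tx$ has a propagator $U_{t,t'}$ on $\mathcal S$ with $\|U_{t,t'}x\|_r\le C\|x\|_r$. To see this, replace $a$ by $a_h$ in $L_t$. The resulting bounded operator satisfies (10), and by convexity it satisfies the same estimate for all shorter steps. Its propagator is therefore bounded uniformly in $h$. These propagators converge on $\mathcal S$ as $h\to0$, by (8) and Duhamel's formula.

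With $\delta_i$ the unit mass at $i$, define
$$\varphi_t(i):=\langle U_{t,T}\delta_i,\varphi\rangle.$$
This is the solution of $\dot\varphi_t=-L_t^*\varphi_t$ with $\varphi_T=\varphi$. Its discrete counterpart is given by $\varphi^P=\varphi$ and $\langle x,\varphi^p\rangle=\langle x+hL^px,\varphi^{p+1}\rangle$.

**Proposition 4** *For every $r$, $\|g^p-f_{t_p}\|_r\le Ch$. There are numbers $b_1,b_2,\dots$ such that, for every $\nu\ge1$,*
$$I_h=I+\sum_{1\le k<\nu}b_kh^k+O(h^\nu).\tag{11}$$
*For some $r$, we have $|\varphi^p|_r+|\varphi_t|_r\le C$, and $|\varphi^{p+1}-\varphi_t|_r\le Ch$ when $t_p\le t\le t_{p+1}$.*

*Proof.* We use the classical construction of global error expansions (Hairer, Nørsett, and Wanner 1993, Section II.8). Let $x_0(t)=f_t$. For $k\ge1$, solve
$$\dot x_k=L_tx_k+\sum_{l=1}^{k-1}Q(x_l,x_{k-l})-\sum_{l=1}^k\frac{x_{k-l}^{(l+1)}}{(l+1)!},\qquad x_k(0)=0.$$
These functions are smooth in $\mathcal S$. Put $u:=\sum_{k<\nu}h^kx_k$. Taylor's formula and (8) give, in every norm,
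$$u(t+h)=u(t)+hQ_h(u(t),u(t))+O(h^{\nu+1}).$$
Thus $d^p:=g^p-u(t_p)$ satisfies
$$d^{p+1}=d^p+hQ_h(d^p,g^p)+hQ_h(u(t_p),d^p)+O(h^{\nu+1}).$$
By (8) and (9), $\|d^{p+1}\|_r\le(1+Ch)\|d^p\|_r+Ch^{\nu+1}$. So $\|d^p\|_r\le Ch^\nu$. This proves the first two assertions, with $b_k=\langle x_k(T),\varphi\rangle$.

Choose $r$ with $|\varphi|_r<\infty$. The bound on $U$ and (10) show that $|\varphi_t|_r$ and $|\varphi^p|_r$ are bounded. Let $y(t):=U_{t_p,t}\delta_i$. Then $\|\ddot y\|_r\le Ci^{r+2}$. Using (8) and the first assertion, we get, for $k\ge p$,
$$\|y(t_{k+1})-y(t_k)-hL^ky(t_k)\|_r\le Ch^2i^{r+2}.$$
Now (10) gives $|\varphi^p-\varphi_{t_p}|_{r+2}\le Ch$. Also $\|U_{t,t'}\delta_i-\delta_i\|_r\le C(t'-t)i^{r+1}$, so $|\varphi_t-\varphi_{t'}|_{r+1}\le C(t'-t)$. The last assertion follows with $r+2$ in place of $r$. ∎

*Variance and limit law:* Write $E_t$ for $E_{f_t}$. Under $E_t$, let $D:=\varphi_t(i+j)-\varphi_t(i)$. Define
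$$w:=\max(1,nh),\qquad \Lambda:=\frac1{nh}\int_0^TE_t\big[D^2\theta(1-\theta)-DD'\Gamma_{n^2}(\theta,\theta')\big]\,dt,\qquad\theta:=\{nha\}.$$
Since $\theta\le\min(1,2\kappa inh)$, the product $w\Lambda$ is bounded.

**Theorem 1** *For every $\delta>0$ there is a constant $C$ such that, for all $n\ge2$ and $P\ge1$,*
$$|EY-I_h|\le\frac{Cn^\delta}{N},\qquad E(Y-I_h)^2\le\frac{Cn^\delta}{Nw},\tag{12}$$
$$\big|N\operatorname{Var}(Y)-\Lambda\big|\le\frac{Cn^\delta}{w}\Big(h+\frac1n\Big)^{1/2}.\tag{13}$$
*Suppose that $n\to\infty$, that $h\le n^{-\gamma}$ for a fixed $\gamma>0$, and that $w\Lambda\to\varsigma^2$. Then $\sqrt{Nw}\,(Y-I_h)$ converges in distribution to $\mathcal N(0,\varsigma^2)$.*

*Proof.* Put
$$\varepsilon:=(Nw)^{-1/2},\qquad s^2:=\min(Nh,n^2)=Nh/w,\qquad\eta:=h+1/n.$$
Then $Ps^2=TN^2\varepsilon^2=TN/w$. Since $w\le Cn$, we also have $Ps^2\ge n^2/C$ and $1/N\le C\varepsilon/n$.

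Write $X\prec\alpha$ if $(E|X|^q)^{1/q}\le C_{q,\delta}n^\delta\alpha$ for all $q\ge1$ and $\delta>0$, uniformly in $n$, $P$ and any time or mass index. By Hölder's inequality, such bounds can be multiplied. Let $\mathcal F_p$ be generated by the first $p$ samples.

*Step 1: the largest mass.* Since each $\Delta(B)$ has mean zero, the variables
$$\xi^{p+1}:=f^{p+1}-f^p-hQ_h(f^p,f^p)$$
are martingale differences. The quantile function is monotone, so $\|f^0\|_r\le2\|f_0\|_r$. Then (9) gives $E\|f^p\|_r\le C$.

Let $R_p$ be the largest mass at step $p$, and let $R:=R_P\ge R_p$. For every $r$ we have $ER^r\le NE\|f^P\|_r\le CN$. Hence $R\prec1$ and $\|f^p\|_r\prec1$.

*Step 2: martingale bounds.* Let $\psi$ be deterministic with $|\psi|_r\le C$. Given $\mathcal F_p$, the variable $N\langle\xi^{p+1},\psi\rangle$ is the sum $S$ of Proposition 3, with
$$x=f^p,\qquad D=\psi(i+j)-\psi(i),\qquad z=ha_h.$$
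We may take $D_*=CR_p^r$ and $z_*=\min(1,2\kappa R_ph)$. Then $v\le CR_ps^2$ and $z_*+1/n\le CR_p\eta$. By (6),
$$E\big[|N\langle\xi^{p+1},\psi\rangle|^q\mid\mathcal F_p\big]\le CR_p^{\,c}(s^q+s^2)\qquad(q\ge2).\tag{14}$$

For martingale differences $X_p$ and $q\ge2$, Burkholder's inequality (Hall and Heyde 1980, Theorem 2.11) gives
$$E\max_m\Big|\sum_{p\le m}X_p\Big|^q\le C_qE\Big(\sum_pE[X_p^2\mid\mathcal F_{p-1}]\Big)^{q/2}+C_q\sum_pE|X_p|^q.$$
Take $X_p=\langle\xi^p,\psi^p\rangle$, with deterministic $\psi^p$ satisfying $|\psi^p|_r\le C$. The right-hand side is at most
$$CN^{-q}\big[(Ps^2)^{q/2}+P(s^q+s^2)\big]ER^c\le C\varepsilon^qER^c.$$
Therefore
$$\max_m\Big|\sum_{p\le m}\langle\xi^p,\psi^p\rangle\Big|\prec\varepsilon.\tag{15}$$
Put $\Xi^m:=\sum_{p\le m}\xi^p$. Apply (15) to the functions $i^{r+2}1_{\{i\}}$, and sum over $i$ with weights $i^{-2}$. This gives $\max_m\|\Xi^m\|_r\prec\varepsilon$ for every $r$.

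*Step 3: stability.* Let $e^p:=f^p-g^p$. Initially $|e^0(i)|\le1/N$. Splitting the sum at $i=n^\delta$ and using higher moments for the tail, we get $\|e^0\|_r\prec1/N$.

The difference $d^p:=e^p-\Xi^p$ satisfies
$$d^{p+1}=d^p+hQ_h(d^p,f^p)+hQ_h(\Xi^p,f^p)+hQ_h(g^p,d^p+\Xi^p).$$
By (8) and the first part of (9),
$$\|d^{p+1}\|_0\le(1+Ch)\|d^p\|_0+Ch\|\Xi^p\|_1,$$
with a deterministic constant $C$. Thus $\|e^p\|_0\prec\varepsilon$.

The distribution $f^p$ vanishes above $R$. For all $k$ and $\delta>0$, it follows that
$$\|e^p\|_r\le\max(R,n^\delta)^r\|e^p\|_0+n^{-k\delta}\|g^p\|_{r+k}.$$
Taking $\delta$ small and then $k$ large, we obtain $\|e^p\|_r\prec\varepsilon$ for every $r$.

*Step 4: linearization.* We have
$$e^{p+1}=e^p+hL^pe^p+hQ_h(e^p,e^p)+\xi^{p+1}.$$
Pairing with $\varphi^{p+1}$ and summing gives
$$Y-I_h=Z+\langle e^0,\varphi^0\rangle+h\sum_{p<P}\langle Q_h(e^p,e^p),\varphi^{p+1}\rangle,\qquad Z:=\sum_{p=1}^P\langle\xi^p,\varphi^p\rangle.$$
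By (8), (15) and Step 3,
$$EZ=0,\qquad Z\prec\varepsilon,\qquad Y-I_h-Z\prec1/N.\tag{16}$$
This proves (12). It also gives $|\operatorname{Var}(Y)-EZ^2|\prec\varepsilon/N\le C\varepsilon^2/n$.

*Step 5: conditional variances.* Let $H(x,\psi)$ be the expectation $E_x[\cdots]$ in (7), with $D=\psi(i+j)-\psi(i)$ and $\theta=\{nha_h\}$. Proposition 3 gives
$$N^2E\big[\langle\xi^{p+1},\varphi^{p+1}\rangle^2\mid\mathcal F_p\big]-n^2H(f^p,\varphi^{p+1})\prec s^2\eta^{1/2}.$$
Both $\theta(1-\theta)$ and $|\Gamma_{n^2}(\theta,\theta')|$ are at most $Cis^2/n^2$. Let $x,y$ be probabilities and let $|\psi|_r,|\tilde\psi|_r\le C$. Changing one factor at a time, we obtain
$$n^2|H(x,\psi)-H(y,\tilde\psi)|\le Cs^2\big(\|x\|_{2r+1}+\|y\|_{2r+1}\big)^4\big(\|x-y\|_{2r+1}+|\psi-\tilde\psi|_r\big).$$

For $t\in[t_p,t_{p+1}]$, Step 3 and Proposition 4 allow us to replace $(f^p,\varphi^{p+1})$ by $(f_t,\varphi_t)$, with an error $\prec s^2(\varepsilon+h)\le s^2\eta$. Replacing $a_h$ by $a$ then affects only terms with $\max(i,i')>1/(2\kappa h)$. By the moment bounds on $f_t$, this costs $O(s^2h)$.

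Average over $t\in[t_p,t_{p+1}]$ and sum over $p$. The result is
$$\sum_{p=1}^PE\big[\langle\xi^p,\varphi^p\rangle^2\mid\mathcal F_{p-1}\big]-\frac\Lambda N\prec\varepsilon^2\eta^{1/2}.\tag{17}$$
Taking expectations and using Step 4 proves (13).

*Step 6: the limit law.* Under the last hypotheses, (17) shows that the sum of the conditional variances of $Z/\varepsilon$ tends to $\varsigma^2$ in probability. By (14), for small $\delta$,
$$\varepsilon^{-4}\sum_pE\langle\xi^p,\varphi^p\rangle^4\le Cn^\delta\frac{P(s^4+s^2)}{(Ps^2)^2}\le Cn^\delta(h+n^{-2})\to0.$$
This implies the conditional Lindeberg condition. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $Z/\varepsilon\Rightarrow\mathcal N(0,\varsigma^2)$. By (16), $(Y-I_h-Z)/\varepsilon\to0$ in probability. ∎

*The regimes:* Coalescence is accepted in a layer of the cube whose thickness is of order $h$. The Latin strata have width $1/N$ and the cubes have side $1/n$. Comparing $h$ with these two widths gives the two thresholds. For $0<\mu<\infty$, define
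$$\sigma^2(\mu):=\int_0^TE_t\Big[aD^2-DD'\,\frac{\rho(\mu a,\mu a')}{\mu}\Big]dt.\tag{18}$$
By (4), this function extends continuously to $[0,\infty]$, with
$$\sigma^2(0)=\int_0^TE_t[aD^2]\,dt,\qquad\sigma^2(\infty)=\int_0^TE_t\big[aD^2-DD'\min(a,a')\big]dt.$$
Define also
$$A(\lambda):=\int_0^TE_t\Big[D^2\Gamma_\infty(\{\lambda a\},\{\lambda a\})-DD'\Gamma_\infty(\{\lambda a\},\{\lambda a'\})\Big]dt.$$

**Theorem 2** *In (a) and (b), let $n\to\infty$ with $h\le n^{-\gamma}$ for a fixed $\gamma>0$.*

*(a) If $nh\to0$ and $Nh\to\mu\in[0,\infty]$, then $N\operatorname{Var}(Y)\to\sigma^2(\mu)$ and $\sqrt N(Y-I_h)\Rightarrow\mathcal N(0,\sigma^2(\mu))$.*

*(b) If $nh$ is bounded away from zero, then $N^{4/3}h\operatorname{Var}(Y)=A(nh)+o(1)$.*

*(c) We have $\sigma^2(\infty)\le\sigma^2(\mu)\le\sigma^2(0)$ for all $\mu$. The function $A$ is bounded and almost periodic.*

*(d) Suppose that $K>0$ everywhere, that $f_0(1)>0$ and that $\varphi$ is not constant. Then $\sigma^2(\infty)>0$, and the mean value of $A$ is positive.*

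*Proof.* (a) If $nha<1$ and $nha'<1$, the integrand of $\Lambda$, including the factor $1/(nh)$, equals
$$aD^2-DD'\,\frac{\rho(Nha,Nha')}{Nh}-nh\,(a^2D^2-aa'DD').$$
Otherwise $\max(i,i')\ge1/(2\kappa nh)$. The integrands of $\Lambda$ and $\sigma^2(Nh)$ are bounded by a fixed polynomial in the four masses, so these terms contribute $O(nh)$. Hence $\Lambda=\sigma^2(Nh)+O(nh)$, and Theorem 1 applies.

(b) By (4), $|\Gamma_{n^2}-\Gamma_\infty|\le1/(4n^2)$. So $nh\Lambda=A(nh)+O(n^{-2})$, and (13) applies.

(c) Put $m_t(z):=E_t[D1_{z<a}]$. Let $\Pi_\mu$ be the orthogonal projection in $L^2(0,\infty)$ that averages over the intervals $[(k-1)/\mu,k/\mu)$. The definition of $\rho$ gives
$$\sigma^2(\mu)=\sigma^2(0)-\int_0^T\|\Pi_\mu m_t\|_{L^2}^2\,dt,\qquad\sigma^2(\infty)=\sigma^2(0)-\int_0^T\|m_t\|_{L^2}^2\,dt.$$
The inequalities follow. Next, Parseval's identity gives
$$\Gamma_\infty(\{x\},\{y\})=\sum_{k\ne0}\frac{(1-e^{2\pi\mathrm ikx})(1-e^{-2\pi\mathrm iky})}{4\pi^2k^2}.\tag{19}$$
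Thus $A$ is an absolutely convergent sum of exponentials in $\lambda$ with real frequencies.

(d) For $i\ge2$ we have $\dot f_t(i)\ge a(i-1,1)f_t(i-1)f_t(1)-2\kappa if_t(i)$, and $\dot f_t(1)\ge-2\kappa f_t(1)$. By induction, $f_t(i)>0$ for all $i$ and all $t>0$.

For $t$ near $T$, the function $\varphi_t$ is not constant. Then $D$ is not constant either. Indeed, the identity $D(1,2)=D(1,1)+D(2,1)$ would force a constant $D$ to vanish, and $\varphi_t$ would be constant. Since $a>0$, the variable $D1_{z<a}$ has positive variance for these $t$ and all sufficiently small $z$. Therefore
$$\sigma^2(\infty)=\int_0^T\!\!\int_0^\infty\operatorname{Var}_t(D1_{z<a})\,dz\,dt>0.$$
By (19), the mean value of $A$ is
$$\frac1{12}\int_0^TE_t\big[2D^2-DD'-DD'1_{a=a'}\big]dt\ge\frac1{12}\int_0^T\operatorname{Var}_t(D)\,dt>0.\qquad∎$$

*Simulation without sorting:* In the crude MC scheme, each particle $k$ draws an independent uniform partner $J_k$. It adds the mass of that partner if $W_k<ha(j_k^p,j_{J_k}^p)$, where the $W_k$ are independent uniform variables. In the *Latin acceptance scheme*, the only change is that $(W_k)$ is a Latin sample of size $N$, independent of the partners. Both schemes start from the quantiles above, and neither sorts the particles.

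**Proposition 5** *Let $n\to\infty$ with $h\le n^{-\gamma}$ for a fixed $\gamma>0$, and let $Nh\to\mu\in[0,\infty]$. The conclusions of Theorem 2(a) hold for the Latin acceptance scheme. They hold for crude MC with $\sigma^2(0)$ in place of $\sigma^2(\mu)$.*

*Proof.* Follow the proof of Theorem 1 with $w=1$ and $s^2=Nh$. Given $\mathcal F_p$ and a pair $(i,j)$, the indicators
$$1\{j_k^p=i,\ j_{J_k}^p=j\}\;1\{W_k<ha_h(i,j)\},\qquad1\le k\le N,$$
are NA, and their means add up to at most $2\kappa R_pNh$. So (3) gives (14), and Steps 1 to 4 are unchanged.

For Step 5, apply (5) conditionally on the partners, which are independent of one another. In the Latin acceptance scheme, the conditional variance of $N\langle\xi^{p+1},\psi\rangle$ is
$$E_{f^p}\big[Nha_hD^2-DD'\rho(Nha_h,Nha_h')\big]+O\big(R_p^{\,c}(Nh^2+h)\big).$$
For crude MC, the term containing $\rho$ is absent. Both coefficients are at most $Cis^2$, so the replacements of Step 5 apply. We obtain (17) with $\Lambda$ replaced by $\sigma^2(Nh)$ or $\sigma^2(0)$, respectively. Step 6 is unchanged. ∎

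Thus, when $h\ll N^{-1/3}$, sorting and stratification in cubes contribute nothing to the limiting variance.

*Choice of the time step:* We return to the sorted scheme and include the discretization error.

**Corollary 1** *Suppose that $K>0$ everywhere, that $f_0(1)>0$, and that $b_1\ne0$ in (11). For every choice of steps with $h\to0$ as $n\to\infty$,*
$$\liminf N\,E(Y-I)^2\ge\sigma^2(\infty)>0.$$
*If $Nh^2\to0$ and $Nh\to\mu\in[0,\infty]$, then $N\,E(Y-I)^2\to\sigma^2(\mu)$. In particular, the lower bound is attained when $N^{-1}\ll h\ll N^{-1/2}$.*

*Proof.* By (11) and (12), $EY-I=b_1h+O(h^2)+O(n^\delta/N)$. Along a subsequence with $Nh^2\to\infty$, we get $N(EY-I)^2\to\infty$.

Along a subsequence with $Nh^2$ bounded, we have $nh\to0$. After a further extraction, $Nh$ converges in $[0,\infty]$, and Theorem 2(a) and (c) apply. Since $b_1\ne0$, the function $\varphi$ is not constant, so (d) gives positivity. Finally, if $Nh^2\to0$, the squared bias is $o(1/N)$. ∎

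The obstacle is the first-order bias, which forces $h$ below the range where the cubes help. Richardson extrapolation, used for stochastic schemes by Talay and Tubaro (1990), removes it. Let $Y_{h/k}$ be the output of the sorted scheme with $N$ particles and step $h/k$. Put
$$Y^{(\nu)}:=\sum_{k=1}^\nu\omega_kY_{h/k},\qquad\omega_k:=\prod_{1\le l\le\nu,\ l\ne k}\frac k{k-l}.$$

**Corollary 2** *Fix $\nu\ge2$ and take $P=\lceil N^{4/(6\nu+3)}\rceil$. For every $\delta>0$,*
$$E\big(Y^{(\nu)}-I\big)^2=O\big(N^{-8\nu/(6\nu+3)+\delta}\big).$$

*Proof.* The $\omega_k$ are the Lagrange weights at 0 for the nodes $1/k$. By (11), $\sum_k\omega_kI_{h/k}=I+O(h^\nu)$. By (12) and Minkowski's inequality, the mean square error is $O(h^{2\nu}+n^\delta N^{-4/3}h^{-1})$. Substituting $h=T/P$ gives the result. ∎

The exponent $8\nu/(6\nu+3)$ equals $16/15$ for $\nu=2$ and increases to $4/3$.

*Comparison with the published experiments:* El Haddad et al. (2012) take $f_0=\delta_1$, $T=1$, $P=4000$ and $n=4,8,\dots,32$. Both of their kernels, $K=1$ and $K=i+j$, satisfy our assumptions. In these experiments $nh\le0.008$, while $Nh$ runs from $0.016$ to $8.192$. They therefore cross the first threshold and stay far below the second.

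For $K=1$, we have $a=1/j$ and $f_t(i)=4it^{i-1}/(2+t)^{i+1}$. The two observables are the moments $C_0(T)$ and $C_2(T)$ of $c$. Substitution in the adjoint equation gives:

* for $C_0$, $\varphi(i)=1/i$ and $\varphi_t(i)=\big((2+t)/(2+T)\big)^2/i$;
* for $C_2$, $\varphi(i)=i$ and $\varphi_t(i)=i+2(T-t)$.

For $C_0$, the Euler scheme reduces to that for $\dot C_0=-C_0^2/2$. Hence $b_1=-\frac12C_0(T)^2\log(1+T/2)\ne0$, and Corollary 1 applies.

For $C_2$, we have $D=j$. With $\tau=1+t$, summing geometric series gives
$$E_t[j]=\tau,\qquad E_t[\min(j,j')]=\frac{5\tau^4+2\tau^2+1}{8\tau^3}.$$
At $T=1$, it follows that
$$\sigma^2(\mu)=\frac32-\mu\quad(0\le\mu\le1),\qquad\sigma^2(\infty)=\frac{33}{64}-\frac{\log2}{4}\approx0.342.$$
The two plateaus differ by a factor of about $4.4$.

Table 1 gives (18) at the experimental parameters, with numerical quadrature in $t$ where needed. Table 2 gives the orders obtained by regressing $\log(\sigma^2(Nh)/N)$ on $\log N$ over these eight values. The formula has no adjustable parameter.

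Table 1: Constant kernel, $h=1/4000$: approximate values of $\sigma^2(Nh)$.

| $n$ | 4 | 8 | 12 | 16 | 20 | 24 | 28 | 32 |
|---|---|---|---|---|---|---|---|---|
| $Nh$ | 0.016 | 0.128 | 0.432 | 1.024 | 2.000 | 3.456 | 5.488 | 8.192 |
| $C_0(1)$ | 0.077 | 0.071 | 0.056 | 0.029 | 0.024 | 0.027 | 0.026 | 0.025 |
| $C_2(1)$ | 1.484 | 1.372 | 1.068 | 0.507 | 0.364 | 0.396 | 0.375 | 0.356 |

Table 2: Constant kernel: apparent order $\beta$ of the variance.

| Observable | From (18) | Measured by El Haddad et al. (2012) |
|---|---|---|
| $C_0(1)$ | 1.22 | 1.22 |
| $C_2(1)$ | 1.28 | 1.28 |

This comparison is only an illustration, since the theorems are asymptotic and here $n\le32$. We have not run new simulations, nor evaluated (18) for $K=i+j$. The agreement indicates that the measured orders describe the passage from one plateau to the other. With this time step, the second threshold $nh=1$ is reached only at $N=6.4\times10^{10}$.

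## 4 CONCLUSION

We have determined how the variance of the sorted stratified coagulation scheme depends on the time step. The results cover discrete masses, kernels of at most additive growth, initial data with all moments, and observables of polynomial growth. For $h\ll N^{-1}$, the scheme has the limit law of crude MC. For $N^{-1}\ll h\ll N^{-1/3}$, it has the limit law of an unsorted scheme that stratifies only the acceptance variable. Under the assumptions of Corollary 1, its best mean square error over vanishing steps is asymptotic to $\sigma^2(\infty)/N$. Extrapolation permits longer steps and gives every order below $4/3$.

For fixed $h$ we have proved only the upper bound $O(N^{-4/3+\delta})$. The leading term in that case, and the corresponding results for continuous masses, are not settled here.
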